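\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mom}{mom}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{The minimax rate of sparse spectral estimation under general entrywise corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sparse Principal Component Analysis from corrupted measurements is commonly based on a bias-corrected covariance matrix. Elsener and van de Geer bounded the error of the stationary points of a penalized nonconvex criterion built from such a matrix. We sharpen their bound and determine the minimax rate for every known, weakly continuous mechanism that corrupts the entries independently. For bounded entries and large samples, the squared error is of order $(\kappa_1^2 s\log(ep/s)+\kappa_2)/(n\theta^2)$. Here $\theta$ is the eigengap, and $\kappa_1$ and $\kappa_2$ are the smallest second moments with which one entry and its square can be recovered without bias. The constants do not depend on the mechanism. The upper bound needs only four moments, and it is attained in polynomial time once the sample size is quadratic in the sparsity. For Gaussian data and non-negative multiplicative noise a faster rate is possible without knowing the distribution of the noise. Under log-normal noise the optimal error is then linear in the variance of the log-noise, whereas it is exponential for sub-Gaussian data.
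\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
Recorded data seldom coincide with the quantities one wants to analyze. Entries are lost, rescaled by unknown factors, perturbed by the instrument or randomized on purpose. We ask what this costs in sparse Principal Component Analysis (PCA).

Let $X\in\mathbb{R}^p$ have second moment matrix $\Sigma_0=\E XX^T$, which is its covariance matrix if $X$ is centered. The leading eigenvector $u$ of $\Sigma_0$ has at most $s$ non-zero entries, and the relative gap between the two largest eigenvalues is at least $\theta$. We observe $n$ independent copies of a corrupted version $Y$ of $X$.

Elsener and van de Geer \cite{EvdG} start from a semidefinite relaxation and then solve an $\ell_1$-penalized nonconvex problem. Their Theorem 3.1 covers all stationary points in a ball around the truth whose radius is less than a third of the gap. For sub-Gaussian $X$ and bounded multiplicative noise $Y_j=X_jU_j$, with the gap held fixed, it gives a squared error of order
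\begin{equation}\label{eq:old}
\frac{s\log p}{n\Vert M\Vert_{\min}^2},\qquad \Vert M\Vert_{\min}=\min_{j,k}\E U_jU_k .
\end{equation}
When each entry is observed with probability $\delta$, the factor in \eqref{eq:old} is $\delta^{-4}$. In that case the optimal factor is known to be $\delta^{-2}$ \cite{Lounici}. For other multiplicative noise, and for general corruptions, we are not aware of a minimax result.

Our main contribution is such a result. Suppose that each entry $x$ is independently replaced by a draw from a known distribution $\cK(x,\cdot)$. Let $\kappa_m$ be the smallest normalized second moment of an unbiased estimator of $x^m$ based on one draw (see Subsection \ref{ss:upper}). Theorems \ref{thm:upper} and \ref{thm:lower} show that the minimax squared error is of order
\begin{equation}\label{eq:new}
\frac{\kappa_1^2\,s\log(ep/s)+\kappa_2}{n\theta^2}.
\end{equation}
Corollary \ref{cor:rate} states the range in which the two bounds match. It also shows that the rate $1/n$ is impossible if $\kappa_1$ or $\kappa_2$ is infinite. The result covers the following cases:
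\begin{enumerate}[i)]
\item Missing data, with a probability that may depend on the value itself.
\item Multiplicative noise, which may be unbounded and need not have a mean.
\item Additive noise followed by missingness.
\end{enumerate}
For i.i.d.\ factors $U_j\in[0,1]$, the bound \eqref{eq:new} replaces $\Vert M\Vert_{\min}^{-2}$ in \eqref{eq:old} by at most $\Vert M\Vert_{\min}^{-1}$. It also replaces $\log p$ by $\log(ep/s)$, and sub-Gaussianity by four moments. The term $\kappa_2$ carries neither the sparsity nor a logarithm. It is negligible for uniformly missing data, but it can dominate under multiplicative noise.

The upper bound rests on a new version of the deterministic theorem of \cite{EvdG}. Its neighborhood is computed from the data and does not shrink with the gap. As a result, the sample size required by the initial estimator scales as $\theta^{-2}$ instead of $\theta^{-4}$.

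Our second contribution concerns Gaussian data, for which bias correction can be far from optimal. Suppose that an entry is observed with probability $\delta$ and is then multiplied by a log-normal factor of log-variance $\varsigma^2$. The minimax rates are
\begin{align}
&\frac1{n\theta^2}\left(\frac{e^{2\varsigma^2}s\log(ep/s)}{\delta^2}+\frac{e^{4\varsigma^2}}{\delta}\right)&&\text{for sub-Gaussian data,}\label{eq:ln1}\\
&\frac1{n\theta^2}\left(\frac{s\log(ep/s)}{\delta^2}+\frac{\varsigma^2}{\delta}\right)&&\text{for Gaussian data.}\label{eq:ln2}
\end{align}
The estimator attaining \eqref{eq:ln2} does not use the distribution of the factors.

\subsection{Related literature}
For complete data the minimax rate is given in \cite{VuLei}. The semidefinite relaxation comes from \cite{dAspremont,Fantope}, and its combination with a nonconvex refinement from \cite{WangLuLiu}. A recent combinatorial approach for general covariance matrices is \cite{Kumar}. The stationary point theory used in \cite{EvdG} was developed in \cite{EvdGsharp}. Heavy-tailed complete data are treated in \cite{Yang}. There is evidence that efficient methods need a sample size quadratic in $s$ \cite{BerthetRigollet}.

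Besides \cite{EvdG}, the closest work is that of Lounici \cite{Lounici} on uniformly missing sub-Gaussian data. It gives the upper bound $s\log(ep)/(n\delta^2\theta^2)$ for an $\ell_0$-penalized estimator, and a lower bound with $\log(ep/s)$. Our rate reduces to this one when $\kappa_1\asymp\kappa_2\asymp1/\delta$. Other work on missing entries concerns covariance estimation under four moments \cite{Abdalla}, PCA without sparsity \cite{Zhu} and support recovery \cite{Lee}. The moment corrections for additive and multiplicative noise appear in \cite{LohWainwright}. The fact that the costs of two separately randomized coordinates multiply is known for componentwise privacy \cite{Amorino}.

The link between unbiased estimation and lower bounds for a single linear functional is classical \cite{DonohoLiu,vdVaart}. We use it in the convex duality form of Polyanskiy and Wu \cite{PolyanskiyWu}. The step taken here is to show that two such scalar problems determine the rate of the high-dimensional eigenvector problem. Our estimator uses medians of means (see \cite{LugosiMendelson}) and a correction at a pilot point, in the spirit of variance-reduced gradient methods \cite{JohnsonZhang}.

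Recovering Gaussian correlations from signs is also classical. For high-dimensional results see \cite{HanLiu,WegkampZhao,BarberKolar,Dirksen}. We borrow the expansion of the sine transform from \cite{WegkampZhao}, and the use of sub-Gaussian sign vectors from \cite{HanLiu,BarberKolar}.

\subsection{Organization of the paper}
Section \ref{s:method} describes the convex and the nonconvex step. Section \ref{s:det} analyzes them for a fixed input matrix. Section \ref{s:app} constructs the input matrices, states the upper and lower bounds and evaluates them in examples. Section \ref{s:disc} lists what remains open. The proofs are in the appendix.

\section{Methodology}\label{s:method}
Let $p\ge2$. We write $\Lambda_1\ge\Lambda_2\ge\dots$ for the eigenvalues of $\Sigma_0$ and put
\[
\beta^0=\sqrt{\Lambda_1}\,u,\qquad \ell=s\log(ep/s).
\]
Note that $\ell\ge\log(ep)$. The angle $\angle(x,y)\in[0,\pi/2]$ is that between the lines spanned by $x$ and $y$. For a matrix, $\Vert A\Vert$ is the operator norm, while $\Vert A\Vert_1$ and $\Vert A\Vert_\infty$ are entrywise norms. We define
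\[
\Vert x\Vert_{(s)}=\sup_v v^Tx,\qquad \Vert A\Vert_{(s)}=\sup_{v,w}v^TAw,
\]
where $v$ and $w$ range over the $s$-sparse unit vectors. The map $\mathcal{T}$ keeps the $s$ entries of a vector that are largest in absolute value and normalizes the result. The letters $c,C$ denote positive constants. They depend at most on the moment bound $K$ and the range $b$ introduced in Section \ref{s:app}, and never on the corruption mechanism.

Given a symmetric matrix $\hat\Sigma$, let $\hat Z$ solve the program of \cite{dAspremont},
\begin{equation}\label{eq:sdp}
\text{maximize }\trace(\hat\Sigma Z)\quad\text{subject to }Z\succeq0,\ \trace(Z)=1,\ \Vert Z\Vert_1\le s .
\end{equation}
The \emph{SDP pilot} is $\bar u=\mathcal{T}(\hat u)$, where $\hat u$ is a leading eigenvector of $\hat Z$. When computing time is not a concern we use the \emph{exhaustive pilot}, which maximizes $v^T\hat\Sigma v$ over $s$-sparse unit vectors. The sign of $u$ is always chosen so that $\bar u^Tu\ge0$.

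Given a pilot $\bar u$, put $\Pi=I-\bar u\bar u^T$. For $0<\eta\le1/8$ define the compact convex set
\[
\cC=\left\{\beta:\ \tfrac14\le\bar u^T\beta\le4,\quad \Vert\Pi\beta\Vert_2\le\eta\,\bar u^T\beta,\quad \Vert\Pi\beta\Vert_1\le\sqrt{2s}\,\eta\,\bar u^T\beta\right\}.
\]
For a symmetric matrix $\tilde\Sigma$ we consider on $\cC$ the criterion of \cite{EvdG},
\begin{equation}\label{eq:crit}
R_n(\beta)+\lambda\Vert\beta\Vert_1,\qquad R_n(\beta)=\tfrac14\Vert\tilde\Sigma-\beta\beta^T\Vert_F^2 .
\end{equation}
The risk is $R(\beta)=\frac14\Vert\Sigma_0-\beta\beta^T\Vert_F^2$. We call $\tilde\beta\in\cC$ \emph{stationary} if, for all $\beta\in\cC$,
\begin{equation}\label{eq:stat}
\dot R_n(\tilde\beta)^T(\beta-\tilde\beta)+\lambda\Vert\beta\Vert_1-\lambda\Vert\tilde\beta\Vert_1\ge-\lambda\sqrt s\,\Vert\beta-\tilde\beta\Vert_2 .
\end{equation}
This includes all exact stationary points, for which the right-hand side can be replaced by zero.

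\begin{remark}\label{rem:comp}
The tolerance in \eqref{eq:stat} makes a stationary point easy to compute. On $\cC$ the gradient $\dot R_n(\beta)=\Vert\beta\Vert_2^2\beta-\tilde\Sigma\beta$ is Lipschitz with constant $L=51+\Vert\tilde\Sigma\Vert$. A proximal gradient step $\beta\mapsto\beta^+$ of size $1/L$ lowers the criterion by at least $L\Vert\beta^+-\beta\Vert_2^2/2$. The point $\beta^+$ is stationary as soon as $2L\Vert\beta^+-\beta\Vert_2\le\lambda\sqrt s$. If $\lambda\sqrt s\le1$, the criterion varies by $O(L)$ on $\cC$, so $O(L^2/(\lambda^2s))$ steps suffice.
\end{remark}

\section{Deterministic results}\label{s:det}
\begin{assumption}\label{a:spec}
The vector $u$ is $s$-sparse, $1/2\le\Lambda_1\le2$, and $\Lambda_2\le(1-\theta)\Lambda_1$ for some $0<\theta\le1$.
\end{assumption}
The condition on $\Lambda_1$ fixes the units. We split the error of the input matrix into two parts. The part $E$ is small only on sparse vectors and has to be dominated by the penalty. The part $F$ is small in operator norm and needs no penalty.

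\subsection{Initial estimator}
The following lemma adapts the curvature argument of \cite{Fantope} to this splitting.
\begin{lemma}\label{lem:init}
Suppose that Assumption \ref{a:spec} holds.
\begin{enumerate}[i)]
\item If $\sin\angle(x,u)\le1/4$, then $\tan\angle(\mathcal{T}(x),u)\le3\sin\angle(x,u)$.
\item Let $\hat\Sigma=\Sigma_0+E+F$. The SDP pilot satisfies $\tan\angle(\bar u,u)\le1/8$ if $s\Vert E\Vert_\infty+\Vert F\Vert\le c\theta$. The exhaustive pilot does so if $\Vert E\Vert_{(s)}+\Vert F\Vert\le c\theta$.
\end{enumerate}
\end{lemma}

\subsection{Nonconvex acceleration}
When $\theta$ is small the risk need not be convex on $\cC$. We therefore do not compare a stationary point with $\beta^0$. We compare it with the multiple of $u$ that differs from it by an orthogonal vector, which removes the quartic part of the criterion from \eqref{eq:stat}.

\begin{theorem}\label{thm:det}
Suppose that Assumption \ref{a:spec} holds, and let $\bar u$ be an $s$-sparse unit vector with $\tan\angle(\bar u,u)\le\eta\le1/8$. Let $\tilde\Sigma=\Sigma_0+E+F$ with $\Vert F\Vert\le\theta/200$. Assume that $0<\lambda\sqrt s\le1/200$ and
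\begin{equation}\label{eq:noise}
\Vert E\beta\Vert_{(s)}\le\tfrac14\lambda\sqrt s\,\Vert\beta\Vert_2\quad\text{for all }\beta\in\cC .
\end{equation}
Put $\zeta=\lambda\sqrt s+\Vert Fu\Vert_2$. Then every stationary point satisfies
\[
\sin\angle(\tilde\beta,u)\le\frac{9\zeta}\theta,\qquad\Vert\tilde\beta-\beta^0\Vert_2\le\frac{C\zeta}\theta,
\]
and
\[
\lambda\Vert\tilde\beta-\beta^0\Vert_1+R(\tilde\beta)\le R(\beta^0)+\frac{C\zeta^2}\theta .
\]
Condition \eqref{eq:noise} holds in particular if $12\Vert E\Vert_{(s)}\le\lambda\sqrt s$.
\end{theorem}
The matrix $F$ enters the error only through $Fu$. This is why the second term of \eqref{eq:new} has no logarithm.

\section{Applications}\label{s:app}
\subsection{Sparse PCA with general entrywise corruption}\label{ss:upper}
Let $\cI\subseteq\mathbb{R}$ be an interval, possibly the whole line. Let $\cK$ be a known Markov kernel from $\cI$ to a Polish space, which may contain a symbol for a missing value. We write $\cK g(x)=\int g(y)\cK(x,dy)$ and $\cK g^2=\cK(g^2)$.

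\begin{assumption}\label{a:kernel}~
\begin{enumerate}[i)]
\item The vector $X$ takes values in $\cI^p$, and $\E(a^TX)^4\le K^4\Vert a\Vert_2^4$ for all $a\in\mathbb{R}^p$.
\item Given $X$, the entries $Y_j$ are independent with laws $\cK(X_j,\cdot)$.
\end{enumerate}
\end{assumption}

For $m\in\{1,2\}$ and $\epsilon>0$, let $\kappa_m(\epsilon)$ be the infimum of those $\kappa\ge1$ for which there is a measurable \emph{decoder} $g$ with
\begin{equation}\label{eq:decoder}
|\cK g(x)-x^m|\le\epsilon,\qquad\cK g^2(x)\le\kappa(1+x^{2m})\qquad\text{for all }x\in\cI .
\end{equation}
We define
\[
\kappa_m=\lim_{\epsilon\downarrow0}\kappa_m(\epsilon)\in[1,\infty].
\]

In this subsection $\kappa_1$ and $\kappa_2$ are finite. We fix decoders $g_1,g_2$ that satisfy \eqref{eq:decoder} with $\epsilon=1/(np)$ and $\kappa=2\kappa_m$. Nothing else about the kernel is used. Thus $\kappa_m$ may be replaced by any upper bound for which a decoder is at hand, and the kernel and the decoders may differ between columns.

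Let $Y_{ij}$ be entry $j$ of observation $i$. Let $A_i$ be the matrix with zero diagonal and off-diagonal entries $g_1(Y_{ij})g_1(Y_{ik})$, and put $\Gamma=\E A_i$.

\begin{lemma}\label{lem:var}
Under Assumption \ref{a:kernel}, $\E(v^TA_iw)^2\le C\kappa_1^2$ for all unit vectors $v,w$.
\end{lemma}

The decoded entries may have no moments beyond the second, so we average them robustly. For an integer $q\ge2$, let $\mom_q$ be the median of the means over $2q+1$ disjoint blocks of equal and maximal size. It acts entrywise on vectors and matrices. Fix an integer $t\ge1$ and a sufficiently large constant $C_1=C_1(K)$, and set
\begin{gather*}
\bar q=\lceil2\log p\rceil+t,\qquad q_k=\lceil\log(ep/s)\rceil+t+k,\qquad k^*=\lceil\log_2s\rceil,\\
\mu=C_1\kappa_1\sqrt{\frac{\bar q}n},\quad\mu'=C_1\sqrt{\frac{\kappa_2\bar q}n},\quad f=C_1\sqrt{\frac{\kappa_2t}n},\quad a_k=C_1\kappa_1\sqrt{\frac{2^ksq_k}n}.
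\end{gather*}
The \emph{efficient estimator} is computed as follows.
\begin{enumerate}[1.]
\item Use the first $\lceil n/2\rceil$ observations to compute $\hat\Gamma=\mom_{\bar q}(A_i)$ and a diagonal matrix $\hat D$. The entry $\hat D_{jj}$ is the projection of $\mom_{2t}(g_2(Y_{ij}))$ onto the interval with center $\mom_{\bar q}(g_2(Y_{ij}))$ and radius $\mu'$. Let $\bar u$ be the SDP pilot for $\hat D+\hat\Gamma$, and put $\eta_{k^*}=1/8$.
\item For $k=k^*,\dots,0$, take $\lfloor n/2^{k+2}\rfloor$ unused observations and compute $\hat y=\mom_{q_k}(A_i\bar u)$. Let $\tilde\beta$ be any stationary point of \eqref{eq:crit}, chosen without looking at the remaining observations, for $\eta=\eta_k$ and
\[
\tilde\Sigma=\hat D+\Pi\hat\Gamma\Pi+\hat y\bar u^T+\bar u\hat y^T\Pi,\qquad\lambda=\lambda_k=\frac{12s\mu\eta_k+8a_k}{\sqrt s}.
\]
Replace $\bar u$ by $\mathcal{T}(\tilde\beta)$ and put $\eta_{k-1}=27(\lambda_k\sqrt s+f)/\theta$.
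\item Return the last $\tilde\beta$.
\end{enumerate}
The matrix $\tilde\Sigma$ is symmetric. It is obtained from $\hat D+\hat\Gamma$ by estimating $\Gamma\bar u$ afresh.

The \emph{exhaustive estimator} has a single nonconvex step. Let $\mathcal N$ be a union, over all supports of size $s$, of $1/4$-nets of the corresponding unit spheres, with $|\mathcal N|\le\binom ps9^s$. Put $q=\lceil2\log|\mathcal N|\rceil+t$ and let $\check\Gamma$ be a symmetric minimizer of
\[
A\mapsto\max_{v,w\in\mathcal N}\left|v^TAw-\mom_q(v^TA_iw)\right| .
\]
The estimator is any stationary point for $\tilde\Sigma=\hat D+\check\Gamma$, its exhaustive pilot, $\eta=1/8$ and $\lambda\sqrt s=C_1\kappa_1\sqrt{(\ell+t)/n}$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{a:spec} and \ref{a:kernel} hold. Assume that
\begin{align*}
n\theta^2&\ge C(\kappa_1^2s^2+\kappa_2)(\log p+t)&&\text{for the efficient estimator,}\\
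n\theta^2&\ge C\big(\kappa_1^2(\ell+t)+\kappa_2(\log p+t)\big)&&\text{for the exhaustive estimator.}
\end{align*}
Then, with probability at least $1-5e^{-t}$, the conclusions of Theorem \ref{thm:det} hold with $\zeta^2\le C(\kappa_1^2(\ell+st)+\kappa_2t)/n$. In particular,
\[
\Vert\tilde\beta-\beta^0\Vert_2^2\le C\,\frac{\kappa_1^2s\,(\log(ep/s)+t)+\kappa_2t}{n\theta^2}.
\]
On the same event, and given the decoded entries, the efficient estimator is computed by one semidefinite program and polynomially many proximal steps.
\end{theorem}

\subsection{A matching lower bound}\label{ss:lower}
For a class of laws of $X$, let the minimax error $\cR$ be the infimum of those $r\ge0$ for which some estimator $\hat u$ satisfies $\mathbb P(\sin^2\angle(\hat u,u)>r)\le1/5$ throughout the class.

In this subsection $\cI=[-b,b]$ with $b\ge2$. The class consists of all laws satisfying Assumption \ref{a:spec} and part i) of Assumption \ref{a:kernel}, where $K$ exceeds a constant depending only on $b$. We assume that $\cK$ is weakly continuous, meaning that $\cK g$ is continuous for every bounded continuous $g$.

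If no good decoder exists, then the $m$-th moment of an entry can be changed in a way that is hard to detect after corruption.

\begin{lemma}\label{lem:dual}
Let $m\in\{1,2\}$, $0<\epsilon\le1$ and $\sigma^2\in[1/2,1]$. Let $\kappa$ be finite with $1\le\kappa\le\kappa_m(\epsilon)$. There are a symmetric law $P_\sigma$ on $\cI$ with variance $\sigma^2$ and a function $\psi$ with $|\psi|\le C/\epsilon$ such that, for $Z\sim P_\sigma$ and $Y\mid Z\sim\cK(Z,\cdot)$,
\[
\E\psi(Z)=0,\qquad\E Z^m\psi(Z)=1,\qquad\E\big(\E[\psi(Z)\mid Y]\big)^2\le C/\kappa .
\]
\end{lemma}

Perturbing pairs of entries with $m=1$, and single entries with $m=2$, gives the following theorem.

\begin{theorem}\label{thm:lower}
Let $2\le s\le p$ and $\theta\le1/4$. For every weakly continuous kernel, every $n$ and every $0<\epsilon\le1$,
\[
\cR\ge c\min\left\{1,\ \frac{\epsilon^4}{\theta^2},\ \frac{\kappa_1(\epsilon)^2s\log(ep/s)+\kappa_2(\epsilon)}{n\theta^2}\right\}.
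\]
Moreover, $\cR\ge c$ if $\theta\le c\epsilon$ and $n\theta^2\le c\,\kappa_2(\epsilon)\log p$. Both bounds remain true for the subclass of laws that are sub-Gaussian with a constant depending only on $b$.
\end{theorem}

We combine this with Theorem \ref{thm:upper} for the exhaustive estimator and $t=4$, and with the trivial bound $\cR\le1$.

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:lower}, suppose that $\kappa_1,\kappa_2<\infty$. Choose $\epsilon_0\in(0,1]$ with $\kappa_m(\epsilon_0)\ge\kappa_m/2$ for $m=1,2$. If $n\ge\epsilon_0^{-4}(\kappa_1^2\ell+\kappa_2)$ and $n\theta^2\ge C\kappa_2\log p$, then
\[
\cR\asymp\min\left\{1,\ \frac{\kappa_1^2s\log(ep/s)+\kappa_2}{n\theta^2}\right\},
\]
with constants depending only on $b$ and $K$. If instead $\kappa_1=\infty$ or $\kappa_2=\infty$, then $n\cR\to\infty$ as $n\to\infty$ for fixed $p,s,\theta$.
\end{corollary}

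The number $\epsilon_0$ depends only on the kernel. The first condition on $n$ therefore holds eventually whenever $s\log(ep/s)/n\to0$. The second condition is necessary for small gaps, by the second part of Theorem \ref{thm:lower}.

\subsection{Missing entries, multiplicative and additive noise}\label{ss:ex}
For multiplicative noise $Y=xU$ with $\E U\ne0$ and $\E U^4<\infty$, the decoders $g_m(y)=y^m/\E U^m$ show that
\begin{equation}\label{eq:mult}
\kappa_m\le\frac{\E U^{2m}}{(\E U^m)^2}
\end{equation}
on every interval. If $0\le U\le1$, then both $\kappa_1^2$ and $\kappa_2$ are at most $(\E U)^{-2}=\Vert M\Vert_{\min}^{-1}$, as claimed in the introduction. For the usual noise models the moment corrections have optimal order.

\begin{lemma}\label{lem:ex}
Let $\cI\supseteq[-2,2]$ and let $B$ be Bernoulli$(\delta)$, independent of the other noise variables.
\begin{enumerate}[i)]
\item If $U=BV$, where $V$ is a positive constant, log-normal or gamma, then \eqref{eq:mult} is sharp up to an absolute constant.
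\item If $Y=B(x+W)$ with $W\sim\mathcal N(0,\varsigma^2)$, then $\kappa_m\asymp(1+\varsigma^2)^m/\delta$.
\end{enumerate}
\end{lemma}

In these models $\kappa_m$ has the same order on $[-2,2]$ as on $\mathbb{R}$. Hence \eqref{eq:new} is also the minimax rate for unbounded sub-Gaussian data and for data with four moments. For $\log V\sim\mathcal N(0,\varsigma^2)$ we get $\kappa_1\asymp e^{\varsigma^2}/\delta$ and $\kappa_2\asymp e^{4\varsigma^2}/\delta$, which gives \eqref{eq:ln1}.

\begin{remark}
In general the moments of $U$ do not describe the rate. Let $1/U$ be uniform on $(0,1)$, so that $\E U=\infty$. On $[-b,b]$ the decoders
\[
g_1(y)=b\sign(y)1_{\{|y|>b\}},\qquad g_2(y)=b^21_{\{|y|>b\}}-y^21_{\{|y|\le b\}}
\]
are bounded, and integration shows that they are exactly unbiased. This noise costs only a constant factor.
\end{remark}

\begin{remark}
If the value $x$ is observed with known probability $\delta(x)$, take $g_m(y)=y^m/\delta(y)$ for observed non-zero entries and $g_m=0$ otherwise. Then $\kappa_m\le1/\delta_0$ as soon as $\delta(x)\ge\delta_0\min\{x^2,1\}$. The bound for uniformly missing data thus persists even if very small values are almost never recorded.
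\end{remark}

\subsection{Gaussian data with unknown multiplicative noise}\label{ss:gauss}
A positive factor does not change the sign of an entry. For Gaussian data the signs determine the correlations, so the size of the noise matters only for the variances.

\begin{assumption}\label{a:gauss}~
\begin{enumerate}[i)]
\item $X\sim\mathcal N(0,\Sigma_0)$, with $\sigma_j^2=(\Sigma_0)_{jj}>0$ for all $j$.
\item $Y_j=X_jB_jV_j$, where $X,V,B_1,\dots,B_p$ are independent and $B_j$ is Bernoulli$(\delta_j)$ with known $\delta_j\ge\delta$.
\item The entries of $V$ are positive and have a common unknown distribution. They may be arbitrarily dependent.
\end{enumerate}
\end{assumption}

A factor common to all entries can be absorbed into $V$, so multivariate $t$ data are included. The variable $\log(|X_j|V_j/\sigma_j)$ has a positive continuous density $h$ that does not depend on $j$. Let $x_0$ be its median and define
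\[
1/\tau=\min_{|x-x_0|\le1}h(x).
\]
The number $\tau$ is finite for every noise distribution.

Let $\hat\sigma_j$ be the lower sample median of the non-zero values $|Y_{ij}|$, or $1$ if there are none. Put $\hat T_{jj}=1$ and
\[
\hat T_{jk}=\frac1{n\delta_j\delta_k}\sum_{i=1}^n\sign(Y_{ij}Y_{ik})\quad(j\ne k),\qquad\hat\Sigma_{jk}=\hat\sigma_j\hat\sigma_k\sin\left(\tfrac\pi2\hat T_{jk}\right).
\]
Let $\bar u$ be a pilot for $\hat\Sigma$. We use \eqref{eq:crit} with $\tilde\Sigma=\hat\Sigma/(\bar u^T\hat\Sigma\bar u)$, $\eta=1/8$ and $\lambda\sqrt s=C_1\sqrt{(\ell+t)/(n\delta^2)}$, where $C_1$ is a large absolute constant.

\begin{theorem}\label{thm:gauss}
Suppose that Assumptions \ref{a:spec} and \ref{a:gauss} hold, and let $t\ge1$. Assume that $n\delta\theta^2\ge C\tau^2(\log p+t)$. Assume also that $n\delta^2\theta^2\ge Cs^2(\log p+t)$ for the SDP pilot, or $n\delta^2\theta^2\ge C(\ell+t)$ for the exhaustive pilot. Then, with probability at least $1-Ce^{-t}$, every stationary point satisfies
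\[
\sin^2\angle(\tilde\beta,u)\le\frac C{n\theta^2}\left(\frac{s\log(ep/s)+t}{\delta^2}+\frac{\tau^2t}\delta\right).
\]
\end{theorem}

Neither term can be improved in general, even if the noise distribution is known.

\begin{corollary}\label{cor:gauss}
Let $2\le s\le p$, $\theta\le1/4$ and $\delta_j=\delta$, and let the $\log V_j$ be i.i.d.\ $\mathcal N(0,\varsigma^2)$. Consider the Gaussian laws satisfying Assumptions \ref{a:spec} and \ref{a:gauss}. If $n\delta\theta^2\ge C\varsigma^2\log p$, then
\[
\cR\asymp\min\left\{1,\ \frac1{n\theta^2}\left(\frac{s\log(ep/s)}{\delta^2}+\frac{\varsigma^2}\delta\right)\right\}.
\]
If $n\delta\theta^2\le c\varsigma^2\log p$, then $\cR\asymp1$. All constants are absolute.
\end{corollary}

\section{Discussion}\label{s:disc}
The cost of a known entrywise corruption in sparse PCA is described by two scalar quantities, and stationary points of a penalized rank-one fit attain the resulting rate. Several questions remain open. For a general kernel our bounds match only when $n/\ell$ exceeds a threshold depending on the kernel, and we do not identify the slower rates that arise when $\kappa_1$ or $\kappa_2$ is infinite. The lower bounds assume $\theta\le1/4$ and say nothing about the nearly noiseless case $\Lambda_2/\Lambda_1\to0$. We do not claim that the sample size needed by the efficient estimator is optimal in $\kappa_1$. Finally, noise that is dependent within a row is covered only for Gaussian data, and the fixed low-rank model of \cite{EvdG} is not considered.

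\appendix
\section{Proofs}
\subsection{Proofs for Section \ref{s:det}}
\begin{proof}[Proof of Lemma \ref{lem:init}]
i) Rescale $x$ so that $\Vert x-u\Vert_2=\sin\angle(x,u)$. Its best $s$-sparse approximation $x'$ satisfies $\Vert x'-u\Vert_2\le2\Vert x-u\Vert_2$, because $u$ is $s$-sparse. Hence $\sin\angle(x',u)\le2\sin\angle(x,u)\le1/2$, and the claim follows.

ii) Put $\alpha=1-u^T\hat Zu$. We have $\Sigma_0\preceq\Lambda_2I+(\Lambda_1-\Lambda_2)uu^T$, and $uu^T$ is feasible in \eqref{eq:sdp}. Therefore
\begin{align*}
\theta\alpha/2\le\trace\big(\Sigma_0(uu^T-\hat Z)\big)&\le\trace\big((E+F)(\hat Z-uu^T)\big)\\
&\le2s\Vert E\Vert_\infty+2\Vert F\Vert .
\end{align*}
Also $\Vert\hat Z-\hat u\hat u^T\Vert_F^2\le\Vert\hat Z-uu^T\Vert_F^2\le2\alpha$, so $\sin\angle(\hat u,u)\le2\sqrt\alpha$. Now apply i). For the exhaustive pilot, use the same display with $\hat Z=\bar u\bar u^T$ and with $\Vert E\Vert_{(s)}$ in place of $s\Vert E\Vert_\infty$.
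\end{proof}

We need an elementary inequality. For $|J|\le s$ and all vectors $e,h$,
\begin{equation}\label{eq:holder}
|e^Th|\le\Vert e\Vert_{(s)}\left(\sqrt2\Vert h\Vert_2+\Vert h_{J^c}\Vert_1/\sqrt s\right).
\end{equation}
Indeed, apply Cauchy--Schwarz on the union of $J$ and the positions of the $s$ largest $|e_j|$. All other entries of $e$ are at most $\Vert e\Vert_{(s)}/\sqrt s$ in absolute value.

\begin{proof}[Proof of Theorem \ref{thm:det}]
Every $\beta\in\cC$ satisfies $\Vert\beta\Vert_1\le1.2\sqrt s\Vert\beta\Vert_2$. By \eqref{eq:holder} with $J=\emptyset$, we get $|e^T\beta|\le3\Vert e\Vert_{(s)}\Vert\beta\Vert_2$. Taking $e=E^Tw$ for $s$-sparse unit vectors $w$ proves the last assertion of the theorem.

Write $\omega=\lambda\sqrt s$, $\tilde\beta=rv$ with $r=\Vert\tilde\beta\Vert_2$, and $\phi=\angle(v,u)$. Then $r\ge1/4$, $\bar u^Tv\ge0.99$, $v^Tu=\cos\phi$ and $\phi\le2\arctan(1/8)\le1/4$.

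\emph{Step 1: the length.} We have $v^T\Sigma_0v\ge\Lambda_1\cos^2\phi$ and $|v^T(E+F)v|\le\omega+\Vert Fv\Vert_2\le0.01$. Hence $0.45\le v^T\tilde\Sigma v\le2.01$. If $x\ne0$ and $(1+x)\tilde\beta\in\cC$, then \eqref{eq:stat} gives
\[
\sign(x)\,(v^T\tilde\Sigma v-r^2)\le(\lambda\Vert v\Vert_1+\omega)/r\le9\omega .
\]
If $r\le2$, the choice $x=1$ is allowed and gives $r\ge0.6$. So $r\ge0.6$ in every case. Then $x=-1/2$ is allowed and gives $r\le2$. Thus both choices are allowed, and
\begin{equation}\label{eq:length}
0.6\le r\le2,\qquad|r^2-v^T\Sigma_0v|\le10\omega+\Vert Fv\Vert_2 .
\end{equation}

\emph{Step 2: the angle.} The vector $\Pi u$ is $2s$-sparse and $\Vert\Pi u\Vert_2\le\eta\,\bar u^Tu$. Hence $\beta=ru/\cos\phi$ belongs to $\cC$. Write $\beta-\tilde\beta=rh$ with $h=u/\cos\phi-v$. Then $h^Tv=0$ and $\Vert h\Vert_2=\tan\phi$, so that $\dot R_n(\tilde\beta)^T(\beta-\tilde\beta)=-r^2h^T\tilde\Sigma v$. Moreover,
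\[
\varrho:=h^T\Sigma_0v=\Lambda_1-v^T\Sigma_0v\quad\text{satisfies}\quad\tfrac\theta2\sin^2\phi\le\varrho\le2\sin^2\phi .
\]
Let $J$ be the support of $u$. Then $h_{J^c}=-v_{J^c}$ and $\Vert v+h\Vert_1-\Vert v\Vert_1\le\sqrt s\Vert h\Vert_2-\Vert v_{J^c}\Vert_1$. Stationarity yields
\[
h^T\tilde\Sigma v\le\frac{2\omega}r\tan\phi-\frac\lambda r\Vert v_{J^c}\Vert_1 .
\]
By \eqref{eq:holder} and \eqref{eq:noise}, $|h^TEv|\le\frac{\sqrt2}4\omega\tan\phi+\frac\lambda4\Vert v_{J^c}\Vert_1$. With \eqref{eq:length} we obtain
\begin{equation}\label{eq:basic}
\varrho+\tfrac\lambda4\Vert v_{J^c}\Vert_1\le(4\omega+\Vert Fv\Vert_2)\tan\phi .
\end{equation}
Since $\Vert Fv\Vert_2\le\Vert Fu\Vert_2+\theta\sin\phi/200$ and $\tan\phi\le1.04\sin\phi$, it follows that $\sin\phi\le9\zeta/\theta$.

\emph{Step 3: the remaining bounds.} We now have $\Vert Fv\Vert_2\le2\zeta$. By \eqref{eq:basic} and \eqref{eq:length},
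\[
\varrho+\lambda\Vert v_{J^c}\Vert_1\le C\zeta^2/\theta,\qquad|r^2-\Lambda_1|\le12\zeta+\varrho .
\]
As $\varrho\le2\sin\phi$, we get $\Vert\tilde\beta-\beta^0\Vert_2\le|r-\sqrt{\Lambda_1}|+\sqrt{\Lambda_1}\Vert v-u\Vert_2\le C\zeta/\theta$. The oracle inequality follows from
\begin{align*}
\lambda\Vert\tilde\beta-\beta^0\Vert_1&\le\omega\Vert\tilde\beta-\beta^0\Vert_2+2\lambda\Vert v_{J^c}\Vert_1,\\
R(\tilde\beta)-R(\beta^0)&=\tfrac14(r^2-\Lambda_1)^2+\tfrac12r^2\varrho\le C(\zeta^2+\varrho).\qedhere
\end{align*}
\end{proof}

\subsection{Proofs for Subsection \ref{ss:upper}}
We use the standard decoupling identity. If $J$ is a uniformly random subset of $\{1,\dots,p\}$, then
\begin{equation}\label{eq:decouple}
\sum_{j\ne k}x_jy_k=4\,\E_J\Big(\sum_{j\in J}x_j\Big)\Big(\sum_{k\notin J}y_k\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Let $G_j=g_1(Y_j)$. By \eqref{eq:decoder}, $\Vert\E[G\mid X]-X\Vert_2\le1$. For $\Vert a\Vert_2\le1$, conditional independence gives
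\[
Q(a):=\E[(a^TG)^2\mid X]\le(|a^TX|+1)^2+2\kappa_1\sum_ja_j^2(1+X_j^2).
\]
Hence $\Vert Q(a)\Vert_{L_2}\le C\kappa_1$. Given $X$, the variables $v_J^TG$ and $w_{J^c}^TG$ are independent. By \eqref{eq:decouple}, Jensen's inequality and Cauchy--Schwarz,
\[
\E(v^TA_iw)^2\le16\,\E_J\E\big[Q(v_J)Q(w_{J^c})\big]\le C\kappa_1^2 .\qedhere
\]
\end{proof}

Next, let $e$ be the error of $\mom_q$ based on $N\ge2q+1$ i.i.d.\ variables of variance at most $\sigma^2$. Each block has size at least $N/(4q+2)$. Chebyshev's inequality and a union bound over the sets of $q+1$ blocks give $\mathbb P(|e|>x\sigma\sqrt{(4q+2)/N})\le(2/x)^{2q+1}$ for $x\ge1$. Integrating, we find
\begin{equation}\label{eq:mom}
\Vert e\Vert_{L_q}\le C\sigma\sqrt{q/N}.
\end{equation}
We also use repeatedly that a random variable exceeds $\exp(1)$ times its $L_q$ norm with probability at most $\exp(-q)$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
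\emph{Step 1: the diagonal.} Let $D=\diag(\E g_2(Y_j))$ and $F=\hat D+\Gamma-\Sigma_0$. The entries of $D+\Gamma-\Sigma_0$ are at most $C/(np)$ in absolute value, so its operator norm is at most $C/n$.

We have $\E g_2(Y_j)^2\le C\kappa_2$. By \eqref{eq:mom}, with probability at least $1-e^{-t}$ every $D_{jj}$ lies in the interval that defines $\hat D_{jj}$. In that case $|\hat D_{jj}-D_{jj}|\le\min\{2\mu',|\xi_j|\}$, where $\xi_j$ is the error of $\mom_{2t}$. By convexity and \eqref{eq:mom}, the $L_{2t}$ norm of $(\sum_ju_j^2\xi_j^2)^{1/2}$ is at most $C\sqrt{\kappa_2t/n}$. Thus, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:F}
\Vert F\Vert\le2\mu'+C/n\le c\theta,\qquad\Vert Fu\Vert_2\le f .
\end{equation}
Here and below $c$ can be made as small as we wish by enlarging the constant in the condition on $n$.

\emph{Step 2: the exhaustive estimator.} By Lemma \ref{lem:var}, \eqref{eq:mom} and a union bound, the criterion defining $\check\Gamma$ is at most $C\kappa_1\sqrt{(\ell+t)/n}$ at $A=\Gamma$, with probability at least $1-e^{-t}$. Since $\Vert A\Vert_{(s)}\le2\max_{v,w\in\mathcal N}|v^TAw|$, the matrix $E=\check\Gamma-\Gamma$ then satisfies $12\Vert E\Vert_{(s)}\le\lambda\sqrt s\le c\theta$. Lemma \ref{lem:init}, Theorem \ref{thm:det} and \eqref{eq:F} prove the claim.

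\emph{Step 3: one stage of the efficient estimator.} With probability at least $1-e^{-t}$ we have $\Vert\hat\Gamma-\Gamma\Vert_\infty\le\mu$. Since $2^{k^*}<2s$ and $q_{k^*}\le C\bar q$, the condition on $n$ implies
\begin{equation}\label{eq:small}
s\mu+f+\max_{k\le k^*}a_k\le c\theta .
\end{equation}
It also implies that batch $k$ has at least $2q_k+1$ observations. By Lemma \ref{lem:init}, the first pilot satisfies $\tan\angle(\bar u,u)\le\eta_{k^*}$.

At stage $k$, condition on all earlier data and put $z=\hat y-\Gamma\bar u$ and $q=q_k$. Lemma \ref{lem:var} and \eqref{eq:mom} give $\Vert z_j\Vert_{L_q}\le C\kappa_1\sqrt{2^kq/n}$. Since $\Vert z\Vert_{(s)}\le s^{1/2-1/q}\Vert z\Vert_q$,
\[
\big\Vert\,\Vert z\Vert_{(s)}\big\Vert_{L_q}\le\sqrt s\,(p/s)^{1/q}\max_j\Vert z_j\Vert_{L_q}\le C\kappa_1\sqrt{2^ksq/n}.
\]
So $\Vert z\Vert_{(s)}\le a_k$ except with probability $e^{-t-k}$. These probabilities sum to at most $2e^{-t}$. We work on the intersection of all the events above.

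The identity $\Gamma=\Pi\Gamma\Pi+\Gamma\bar u\bar u^T+\bar u\bar u^T\Gamma\Pi$ shows that $\tilde\Sigma=\Sigma_0+E+F$ with
\[
E=\Pi(\hat\Gamma-\Gamma)\Pi+z\bar u^T+\bar uz^T\Pi .
\]
As $\bar u$ is $s$-sparse, $\Vert\Pi x\Vert_{(s)}\le2\Vert x\Vert_{(s)}$ for all $x$. For $\beta\in\cC$, using \eqref{eq:holder} for the last term,
\begin{align*}
\Vert E\beta\Vert_{(s)}&\le2\sqrt s\,\mu\Vert\Pi\beta\Vert_1+a_k\Vert\beta\Vert_2+|z^T\Pi\beta|\\
&\le(3s\mu\eta_k+2a_k)\Vert\beta\Vert_2 .
\end{align*}
This is \eqref{eq:noise}. Suppose that $\tan\angle(\bar u,u)\le\eta_k\le1/8$. By \eqref{eq:small},
\begin{equation}\label{eq:rec}
\eta_{k-1}\le\eta_k/4+C(a_k+f)/\theta\le1/8 .
\end{equation}
Theorem \ref{thm:det} gives $\sin\angle(\tilde\beta,u)\le\eta_{k-1}/3$. By Lemma \ref{lem:init}, the next pilot satisfies $\tan\angle(\bar u,u)\le\eta_{k-1}$. By induction, Theorem \ref{thm:det} applies at every stage.

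\emph{Step 4: the last stage.} We have $a_k\le2^ka_0$. Iterating \eqref{eq:rec},
\[
\eta_0\le4^{-k^*}+\frac C\theta\sum_{k\ge1}4^{-k}(2^ka_0+f)\le\frac1{s^2}+\frac{C(a_0+f)}\theta .
\]
Since $s\mu\le c\theta$ and $\mu\le Ca_0$, the last stage has $\zeta\le12s\mu\eta_0+8a_0+f\le C(a_0+f)$. This is the asserted bound. Finally, $\Vert\tilde\Sigma\Vert\le Cp$ and $\lambda_k^2s\ge1/n$ at every stage, so Remark \ref{rem:comp} bounds the number of proximal steps.
\end{proof}

\subsection{Proofs for Subsection \ref{ss:lower}}
\begin{proof}[Proof of Lemma \ref{lem:dual}]
For a signed measure $\Delta$ on $\cI$ we write $\Delta f=\int f\,d\Delta$ and $\Vert\Delta\Vert=|\Delta|(\cI)$. Throughout, $g$ ranges over the bounded continuous functions. We first construct a probability measure $P$ and a signed measure $\Delta$ with
\begin{equation}\label{eq:Delta}
\Delta(\cI)=0,\quad\Delta x^m=1,\quad\Vert\Delta\Vert\le\frac4\epsilon,\quad(\Delta\cK g)^2\le\frac C\kappa P\cK g^2\ \text{ for all }g.
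\end{equation}
If $\kappa\le8b^4$, let $\Delta$ be the unit mass at $1$ minus the unit mass at $0$, and let $P$ be uniform on $\{0,1\}$.

Otherwise put $w=\kappa/2$ and consider two convex subsets of $C(\cI)^2$:
\begin{align*}
\mathcal A&=\{(f_1,f_2):f_1=\cK g\text{ and }f_2\ge\cK g^2\text{ for some }g\},\\
\mathcal O&=\{(f_1,f_2):\max|f_1-x^m|<\epsilon,\ \max f_2<w\}.
\end{align*}
They are disjoint because $1\le w<\kappa_m(\epsilon)$, and $\mathcal O$ is open. By the Hahn--Banach and Riesz theorems there are signed measures $\Delta_0,P_0$, not both zero, such that the infimum of $P_0f_2-2\Delta_0f_1$ over $\mathcal A$ is at least its supremum over $\mathcal O$. This supremum is finite, which forces $P_0\ge0$. With $a=\Delta_0x^m$ we get
\[
P_0\cK g^2-2\Delta_0\cK g\ge wP_0(\cI)-2a+2\epsilon\Vert\Delta_0\Vert\quad\text{for all }g.
\]
Taking $g=0$ shows that $a>0$ and $\Vert\Delta_0\Vert\le a/\epsilon$. Write $P_0=yP$ with $y\ge0$ and $P$ a probability measure. Optimizing over the multiples of $g$ gives
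\[
(\Delta_0\cK g)^2\le(2a-wy)\,y\,P\cK g^2\le\frac{a^2}wP\cK g^2 .
\]
Let $\Delta_1=\Delta_0/a$. The choice $g=1$ gives $|\Delta_1(\cI)|\le w^{-1/2}$. The measure $\Delta_2=\Delta_1-\Delta_1(\cI)P$ has total mass zero and satisfies
\[
(\Delta_2\cK g)^2\le\frac4wP\cK g^2,\qquad\Vert\Delta_2\Vert\le\frac2\epsilon,\qquad\Delta_2x^m\ge1-\frac{b^2}{\sqrt w}\ge\frac12 .
\]
Hence $\Delta=\Delta_2/(\Delta_2x^m)$ satisfies \eqref{eq:Delta}.

Let $P'$ be the symmetrization of $(P+|\Delta|/\Vert\Delta\Vert)/2$, and let $\gamma=1/(2b^2)\le1/8$. The second moment of $\gamma P'$ is at most $1/2$. We can therefore choose a law $P''$, uniform on $\{-x,x\}$ for some $x\in[0,2]$, so that $P_\sigma=\gamma P'+(1-\gamma)P''$ has variance $\sigma^2$.

Put $\psi=d\Delta/dP_\sigma$. Then $|\psi|\le4\Vert\Delta\Vert/\gamma$, and the two moment identities follow from \eqref{eq:Delta}. Since $P\le4P_\sigma/\gamma$, the last part of \eqref{eq:Delta} gives $(\E\psi(Z)g(Y))^2\le(C/\kappa)\E g(Y)^2$. Bounded continuous functions are dense in $L_2$ of the law of $Y$, which proves the last claim.
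\end{proof}

We use two standard facts.
\begin{enumerate}[(F1)]
\item Suppose that $N\ge2$ laws in the class have leading eigenvectors with pairwise $\sin\angle\ge\rho$. Suppose that the corresponding laws $Q_l$ of $Y$ satisfy $n\,\mathrm{KL}(Q_l,Q_0)\le c\log N$ for some law $Q_0$. Then $\cR\ge\rho^2/4$. This follows from Fano's inequality if $N\ge16$, and from Pinsker's inequality for two of the laws otherwise.
\item For $2\le s\le p$ there is a set $\mathcal W$ of $(s-1)$-sparse unit vectors orthogonal to $e_1$, with pairwise distances at least $c$ and $\log|\mathcal W|\ge c\ell$. This is the sparse Varshamov--Gilbert bound.
\end{enumerate}
For $a=\alpha w$ with $w\in\mathcal W$ and $0<\alpha\le\theta$, define
\begin{equation}\label{eq:Sa}
\Sigma_a^*=(1-2\theta)I+2\theta e_1e_1^T+e_1a^T+ae_1^T .
\end{equation}
Its largest eigenvalue lies in $[1,1+\alpha]$, and all others are at most $1-2\theta$. Its leading eigenvector is $e_1\cos\varphi+w\sin\varphi$, where $\tan2\varphi=\alpha/\theta$. These eigenvectors have pairwise $\sin\angle\ge c\alpha/\theta$.

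\begin{proof}[Proof of Theorem \ref{thm:lower}]
We apply Lemma \ref{lem:dual} with $\kappa=\kappa_m(\epsilon)$, or with an arbitrarily large $\kappa$ if this is infinite. Write $H=C/\epsilon\ge1$ and $\chi=C/\kappa$ for the two bounds in the lemma, and $\bar\psi(Y)=\E[\psi(Z)\mid Y]$.

\emph{The term $\kappa_1$.} Take $m=1$. Under the reference law the entries are independent, with $X_1\sim P_1$ and $X_j\sim P_\sigma$ for $j\ge2$, where $\sigma^2=1-2\theta$. Let $\psi_j$ be the function attached to entry $j$. Put
\[
\alpha^2=c_1\min\{\theta^2,\ H^{-4},\ \ell/(n\chi^2)\}
\]
with a small constant $c_1$. For $a\in\alpha\mathcal W$, consider the law whose density with respect to the reference law is
\[
\prod_{j\ge2}\big(1+a_j\psi_1(x_1)\psi_j(x_j)\big).
\]
The factors are non-negative, and all one-dimensional marginals are unchanged. Given $X_1$, the other entries are independent and bounded, with means $a_j\psi_1(X_1)$. The vector of these means has norm at most $\alpha H\le1$. By Hoeffding's lemma, $X$ is sub-Gaussian with a constant depending only on $b$.

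The covariance matrix of this law is
\[
\Sigma_a^*+\E\psi_1(X_1)^2\,\big(aa^T-\diag(a_j^2)\big).
\]
The second term has norm at most $H^2\alpha^2\le\sqrt{c_1}\,\alpha$. The matrix is block diagonal and equals $(1-2\theta)I$ outside a block of size at most $s$. By Weyl's inequality it satisfies Assumption \ref{a:spec}. By the Davis--Kahan theorem its leading eigenvector is within $C\sqrt{c_1}\,\alpha/\theta$ of that of $\Sigma_a^*$. For small $c_1$ the eigenvectors therefore remain separated by $c\alpha/\theta$.

We now bound the divergence, taking expectations under the reference law. The likelihood ratio of $Y$ is
\[
\mathcal L=\E\Big[\prod_{j\ge2}\big(1+a_j\psi_1(X_1)\bar\psi_j(Y_j)\big)\Bigm|Y\Big].
\]
Let $X_1'$ be a conditionally independent copy of $X_1$ given $Y$. Put $\xi=\psi_1(X_1)\psi_1(X_1')$ and $x=\sum_ja_j^2\E\bar\psi_j^2$. Then $|\xi|\le H^2$, $\E\xi=\E\bar\psi_1^2\le\chi$ and $x\le\alpha^2\min\{\chi,H^2\}$. In particular $|x\xi|\le1$. Integrating out the independent centered variables $\bar\psi_j(Y_j)$, $j\ge2$, gives
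\[
\E\mathcal L^2=\E\prod_{j\ge2}\big(1+a_j^2\,\xi\,\E\bar\psi_j^2\big)\le\E e^{x\xi}\le1+x\chi+x^2H^4\le1+2\alpha^2\chi^2 .
\]
The Kullback--Leibler divergence is thus at most $2\alpha^2\chi^2\le2c_1\ell/n$. By (F1) and (F2), $\cR\ge c\alpha^2/\theta^2$.

\emph{The term $\kappa_2$.} Take $m=2$, $\sigma=1$ and $\alpha^2=c_1\min\{\theta^2,H^{-2},1/(n\chi)\}$. Let $P^*$ be the law of two symmetric random signs with correlation $4\theta$. Put $X_j=0$ for $j\ge3$, and give $(X_1,X_2)$ one of the two laws
\[
\tfrac12\big(1\pm\alpha\psi(x_1)\big)P_1(dx_1)P_1(dx_2)+\tfrac12P^* .
\]
Their second moment matrices are
\[
\begin{pmatrix}1\pm\alpha/2&2\theta\\2\theta&1\end{pmatrix}.
\]
Both satisfy Assumption \ref{a:spec}, and the angle between their leading eigenvectors is $\arctan(\alpha/(8\theta))$. By convexity, the divergence of either law of $Y$ from the one with $\alpha=0$ is at most $\alpha^2\chi$. Hence $\cR\ge c\alpha^2/\theta^2$ by (F1). Together with the previous bound this proves the first claim.

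\emph{The second claim.} Keep $m=2$ and $\sigma=1$. For $j=1,\dots,p$, take the density $1+2\theta\psi(x_j)$ with respect to $P_1^{\otimes p}$. It is non-negative when $\theta\le c\epsilon$. The second moment matrix is $I+2\theta e_je_j^T$, and the divergence of the law of $Y$ from the reference law is at most $4\theta^2\chi$. Apply (F1) with $N=p$ and $\rho=1$.

The laws in the last two constructions are also sub-Gaussian with a constant depending only on $b$. In the first, only two entries are non-zero. In the second, the entries are independent and bounded, and all but one are centered.
\end{proof}

\begin{remark}
The laws used for $\kappa_1$ are centered. If the kernel commutes with a change of sign, as in Lemma \ref{lem:ex}, then for $m=2$ we may replace $\psi$ by its even part. All laws in the proof are then centered.
\end{remark}

\subsection{Proof for Subsection \ref{ss:ex}}
\begin{proof}[Proof of Lemma \ref{lem:ex}]
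Let $g_m^*(y)=y^m/\E U^m$ in case i). In case ii), let $g_1^*(y)=y/\delta$ and $g_2^*(y)=1_{\{y\ne0\}}(y^2-\varsigma^2)/\delta$. These decoders are exactly unbiased and give the upper bounds.

For the lower bounds, let $Z$ be uniform on $[1,2]$ and $Y\mid Z\sim\cK(Z,\cdot)$. Take decoders satisfying \eqref{eq:decoder} with $\kappa=2\kappa_m$ and $\epsilon\to0$. Their second moments are at most $34\kappa_m$. A weak limit point $g$ in $L_2$ of the law of $Y$ satisfies $\E g(Y)^2\le34\kappa_m$ and $\E[g(Y)\mid Z]=Z^m$. Consequently $\E[(g-g_m^*)(Y)\mid Z,B=1]$ is almost surely constant.

Given $B=1$, either $Y$ determines $Z$, or the conditional laws of $Y$ form a one-parameter exponential family. By uniqueness of the Laplace transform, $g-g_m^*$ is almost surely constant given $B=1$. Therefore
\[
34\kappa_m\ge\delta\Var\big(g_m^*(Y)\mid B=1\big).
\]
In case i), conditioning on $V$ shows that the right-hand side is at least $\Var(Z^m)\,\E U^{2m}/(\E U^m)^2$. In case ii) it equals $\Var((Z+W)^m)/\delta\ge c(1+\varsigma^2)^m/\delta$.
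\end{proof}

\subsection{Proofs for Subsection \ref{ss:gauss}}
We use Theorem 1(i) of Chen, Dafnis and Paouris \cite{CDP}. It states that if $X\sim\mathcal N(0,\Sigma_0)$ and $\Sigma_0\preceq\diag(p_j\sigma_j^2)$, then
\[
\E\prod_jf_j(X_j)\le\prod_j\big(\E f_j(X_j)^{p_j}\big)^{1/p_j}
\]
for all non-negative measurable $f_j$. Let $S_j=\sign(X_j)$ and $D=\diag(\sigma_j)$. Take $p_j=2/\sigma_j^2$ and $f_j(x)=\exp(a_j\sigma_j\sign(x))$. Since $\cosh x\le e^{x^2/2}$, we get
\begin{equation}\label{eq:subg}
\E\exp(a^TDS)\le\exp(\Vert a\Vert_2^2)\quad\text{for all }a\in\mathbb{R}^p .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $T=\E SS^T$ and $L=\hat T-T$. Put $\rho_s=\sqrt{(\ell+t)/(n\delta^2)}$, so that $\rho_s\le c\theta$.

\emph{Step 1: the signs.} Let $\xi_j=B_j/\delta_j$ and $Z=DS$. Let $Z'$ be either $Z$ or one of the vectors $S_le_l$. For unit vectors $v,w$ put $W=\sum_{j\ne k}v_jw_k\xi_j\xi_kZ_jZ_k'$. Both $Z$ and $Z'$ are sub-Gaussian with an absolute constant, by \eqref{eq:subg}. For $q\ge2$, apply \eqref{eq:decouple} and then Cauchy--Schwarz conditionally on $\xi$:
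\[
\E|W|^q\le(Cq)^q\,\E_J\E\Big[\Big(\sum_{j\in J}v_j^2\xi_j^2\Big)^{q/2}\Big(\sum_{k\notin J}w_k^2\xi_k^2\Big)^{q/2}\Big]\le(Cq)^q\delta^{2-2q}.
\]
The last step holds because the two factors are independent, and by Jensen's inequality each has mean at most $\max_j\E\xi_j^q\le\delta^{1-q}$.

By Bernstein's inequality, the average of $n$ copies of $W$ is within $C(\sqrt{x/(n\delta^2)}+x/(n\delta^2))$ of its mean with probability at least $1-2e^{-x}$. Take $x=C(\ell+t)$ and a union bound over $v,w\in\mathcal N\cup\{e_1,\dots,e_p\}$ and over the choices of $Z'$. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq:L}
\Vert DLD\Vert_{(s)}+\max_l\Vert DLe_l\Vert_{(s)}\le C\rho_s .
\end{equation}

\emph{Step 2: the correlations.} By the arcsine law, the correlation matrix of $X$ is $\Omega=\sin(\pi T/2)$, where functions act entrywise. Let $\hat\Omega=\sin(\pi\hat T/2)$, and let $\odot$ be the entrywise product. Taylor's formula gives
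\[
\hat\Omega-\Omega=\tfrac\pi2\cos(\pi T/2)\odot L+N,\qquad|N_{jk}|\le\tfrac{\pi^2}8L_{jk}^2 .
\]
The power series of $\sqrt{1-x^2}$ shows that $\cos(\pi T_{jk}/2)=1-\sum_{r\ge1}b_r\Omega_{jk}^{2r}$, with $b_r\ge0$ and $\sum_rb_r=1$. Each matrix $(\Omega_{jk}^{2r})$ is a correlation matrix. Writing it as $\sum_lx_lx_l^T$, we have for any $A$ and any $s$-sparse unit vectors $v,w$
\begin{align*}
\Big|\sum_l(v\odot x_l)^TA(w\odot x_l)\Big|\le\Vert A\Vert_{(s)}\sum_l\Vert v\odot x_l\Vert_2\Vert w\odot x_l\Vert_2\le\Vert A\Vert_{(s)} .
\end{align*}
Hence $\Vert\cos(\pi T/2)\odot(DLD)\Vert_{(s)}\le2\Vert DLD\Vert_{(s)}$. For the remainder, summing over the supports of $v$ and $w$,
\[
\sum_{j,k}|v_jw_k|\sigma_j\sigma_kL_{jk}^2\le\frac12\sum_{j,k}(v_j^2\sigma_k^2+w_k^2\sigma_j^2)L_{jk}^2\le\max_l\Vert DLe_l\Vert_{(s)}^2 .
\]
By \eqref{eq:L}, and by the same argument with $s=1$, we have with probability at least $1-2e^{-t}$
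\begin{equation}\label{eq:Om}
\Vert D(\hat\Omega-\Omega)D\Vert_{(s)}\le C\rho_s,\qquad\Vert D(\hat\Omega-\Omega)D\Vert_\infty\le C\rho_1 .
\end{equation}

\emph{Step 3: the scales.} Write $\hat\sigma_j=\sigma_je^{x_0+\gamma_j}$ and let $0<x\le1$. Give observation $i$ the score $0$ if $B_{ij}=0$. Otherwise give it the score $1$ if $|Y_{ij}|>\sigma_je^{x_0+x}$ and $-1$ if not. The scores $\pm1$ have probabilities $\delta_j(1/2\mp y)$ for some $y\ge x/\tau$. If $\gamma_j>x$, the total score is non-negative. By Chernoff's bound this has probability at most $(1-\delta_j+\delta_j\sqrt{1-4y^2})^n\le e^{-2n\delta y^2}$. The lower tail is treated in the same way, so
\[
\mathbb P(|\gamma_j|>x)\le2\exp(-2n\delta x^2/\tau^2),\qquad0<x\le1 .
\]
It follows that $\E\exp(n\delta\tau^{-2}\min\{\gamma_j^2,1\})\le3$. By convexity the same bound holds with $\sum_ju_j^2\min\{\gamma_j^2,1\}$ in place of the minimum. Thus, with probability at least $1-Ce^{-t}$,
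\begin{equation}\label{eq:gam}
\max_j|\gamma_j|\le c\theta,\qquad\sum_ju_j^2\gamma_j^2\le\frac{\tau^2t}{n\delta}.
\end{equation}

\emph{Step 4: conclusion.} With $G=\diag(e^{\gamma_j})$ we have $e^{-2x_0}\hat\Sigma=\Sigma_0+E+F$, where
\[
E=GD(\hat\Omega-\Omega)DG,\qquad F=G\Sigma_0G-\Sigma_0 .
\]
Since $G$ is diagonal and $\Vert G\Vert\le2$, the matrix $E$ obeys the bounds \eqref{eq:Om}. Moreover, $Fu=G\Sigma_0(G-I)u+\Lambda_1(G-I)u$. By \eqref{eq:gam}, $\Vert F\Vert\le c\theta$ and $\Vert Fu\Vert_2^2\le C\tau^2t/(n\delta)$.

The pilots do not change when $\hat\Sigma$ is rescaled, so Lemma \ref{lem:init} gives $\tan\angle(\bar u,u)\le1/8$. Then $\nu=\bar u^T(\Sigma_0+E+F)\bar u$ lies in $[0.9\Lambda_1,1.1\Lambda_1]$, and $\Sigma_0/\nu$ satisfies Assumption \ref{a:spec}. Apply Theorem \ref{thm:det} to $\tilde\Sigma=(\Sigma_0+E+F)/\nu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
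The function $h$ is the density of $\varsigma Z+\log|Z'|$, with $Z,Z'$ independent standard normal. A median is within one standard deviation of the mean, so $|x_0|\le C+\varsigma$. Let $|x-x_0|\le1$. If $\varsigma\ge1$, restricting the convolution to $1\le|Z'|\le2$ gives $h(x)\ge c/\varsigma$. If $\varsigma\le1$, restricting it to $|Z|\le1$ gives $h(x)\ge c$. Hence $\tau\le C(1+\varsigma)$. The upper bound follows from Theorem \ref{thm:gauss} with constant $t$, or from $\cR\le1$ if $n\delta^2\theta^2\le C\ell$.

The first term of the lower bound is already present for missing data \cite{Lounici}. For completeness, take the laws $\mathcal N(0,\Sigma_a^*)$ from \eqref{eq:Sa}, with $a=0$ as reference, and reveal $B$ and $V$. Given $B$, the divergence is
\[
-\frac12\log\Big(1-\frac{B_1\sum_{j\ge2}B_ja_j^2}{1-2\theta}\Big)\le2B_1\sum_{j\ge2}B_ja_j^2 .
\]
The right-hand side has mean $2\delta^2\alpha^2$. Apply (F1) and (F2) with $\alpha^2=c\min\{\theta^2,\ell/(n\delta^2)\}$.

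For the other two bounds we may assume $\varsigma>0$. Multiplying $X_j$ by $e^\alpha$ has the same effect on $Y$ as multiplying $V_j$ by $e^\alpha$. By data processing, the resulting divergence is at most $\delta\alpha^2/(2\varsigma^2)$.

Start from the covariance matrix with blocks $\left(\begin{smallmatrix}1&2\theta\\2\theta&1\end{smallmatrix}\right)$ and $\frac12I_{p-2}$. Multiply $X_1$ by $e^{\pm\alpha}$, where $\alpha^2=c\min\{\theta^2,\varsigma^2/(n\delta)\}$. Both laws satisfy Assumption \ref{a:spec}, and the angle between their leading eigenvectors is $\arctan(\sinh(\alpha)/(2\theta))$. By (F1), $\cR\ge c\alpha^2/\theta^2$, which is the second term.

Finally, start from $\mathcal N(0,I)$ and multiply one of the $p$ entries by $e^\alpha=\sqrt{1+2\theta}$. Then $\alpha\le\theta$, and (F1) with $N=p$ gives $\cR\ge1/4$ when $n\delta\theta^2\le c\varsigma^2\log p$.
\end{proof}

\end{document}
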